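\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Ridges to valleys: A many-class limit law for Lyapunov exponents on decision boundaries}
\author{Claude}
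\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-time maximum Lyapunov exponent (FTMLE) of a classifier is expected to peak on the decision boundary. Panahi, Nazerian and Pezeshki recently showed that, with three or more Gaussian classes, some boundary points are minima instead. We ask how much of the boundary, weighted by the data, is of each kind. For $C$ classes at the vertices of a regular simplex, with Bayes error $P_e$, we prove that the ridge fraction is
\[
F\Bigl(\sqrt{\log(1/P_e)/\log C}\Bigr)+o(1)\qquad(C\to\infty),
\]
uniformly in the class separation. The function $F$ is defined by a Poisson process and increases strictly from $F(0)=0$ to $F(1)=1$. Thus almost all of the boundary is a valley exactly when $P_e=C^{-o(1)}$, and almost all is a ridge exactly when $P_e\le C^{-1+o(1)}$. The two thresholds are the capacity and the critical rate of the Gaussian channel. At any fixed accuracy the ridge fraction decays like $(\log C)^{-1/2}$, with an explicit constant, and rescaling the logits restores a positive fraction if and only if it makes the classifier overconfident. Finally, the same function $F$ governs the transition for a typical draw of random class means, even when the number of classes is exponential in the dimension.
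\end{abstract}

\section{Introduction}

A classifier changes its answer on the decision boundary, so one expects it to be most sensitive there. If layers are read as time steps, sensitivity is measured by the finite-time maximum Lyapunov exponent (FTMLE), and the expectation is that the boundary runs along a ridge of the FTMLE field. Such ridges have been observed in deep networks and neural ODEs \citep{Storm,Wohrer}.

\citet{PNP} tested this picture on population-optimal classifiers. For two Gaussian classes, the whole boundary is a ridge of the input-to-probability FTMLE. For classes on a regular simplex, they found a coefficient whose sign decides whether a given boundary point is a normal maximum or a normal minimum. With three classes, the minima fill a bounded part of the boundary around the triple junction. Their criterion is pointwise, and it leaves open whether the data ever meet these minima in quantity. What fraction of the samples near the boundary lie on a ridge, and how does it depend on the number of classes and the difficulty of the task?

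Mixtures with many classes are also channel codes. Their error exponent is positive below capacity and changes form at a second, lower threshold, the critical rate \citep{Shannon,Gallager}. The posterior of a random code is a Gibbs measure of the random energy model \citep{Derrida,Ruelle,Merhav}. Related ideas locate the threshold for learning a random mixture \citep{Romanov} and the capacity of dense associative memories \citep{Lucibello}, and they give heuristic predictions for Jacobian spectra in diffusion models \citep{Achilli}. These works do not address the shape of the sensitivity field across a decision boundary.

We determine the ridge fraction in three steps. For the simplex, we obtain its many-class limit at every separation. There is a valley phase above capacity, a ridge phase below the critical rate, and a mixed phase between them. We then hold the accuracy fixed and find the exact rate at which ridges disappear, the depth of the valleys, and the effect of the softmax temperature. Finally, we replace the simplex by random means, for which the pointwise criterion no longer applies, and prove that the same limit law holds throughout the mixed phase. To our knowledge, no earlier result quantifies the ridge fraction in either model.

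Two ingredients are borrowed. Parametrizing a score by the expected number of competitors that beat it is standard in exact random-coding asymptotics \citep{Shannon,Honda}. The limit that we find for the posterior odds is a negative binomial point process \citep{Gregoire}, which is known to describe ratios of ordered Poisson points \citep{IM,IMR}. Here it arises with a non-integer index, from conditioning on the boundary.

Section~\ref{sec:frame} defines the ridge fraction. Section~\ref{sec:simplex} treats the simplex, Section~\ref{sec:random} treats random means, and Section~\ref{sec:concl} concludes. The appendices contain all proofs.

\section{Mathematical framework}\label{sec:frame}

\textbf{Input-to-probability FTMLE.}
Let a network with $K$ hidden layers, a readout and a softmax compute the probability vector $p(x)$. Following \citet{PNP}, its expansion and FTMLE are
\[
\Lambda_p(x)=\norm{Dp(x)},\qquad \lambda_p(x)=\frac{\log\Lambda_p(x)}{K+2},
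\]
where $\norm\cdot$ is the Euclidean operator norm. They have the same extrema, so we work with $\Lambda_p$. The softmax Jacobian is $G(p)=\diag(p)-pp^\top$.

\textbf{Notation.}
We write $\phi_d$ for the standard Gaussian density on $\R^d$ and $\phi=\phi_1$. The normal distribution function is $\Phi$, its tail is $\bar\Phi$, and $h=\phi/\bar\Phi$. The function $h$ is increasing, $h(u)>u$, and $h(u)\sim u$ as $u\to\infty$.

\begin{assumption}[Gaussian classes and posterior recovery]\label{ass:gauss}
There are $C\ge3$ equally likely classes with laws $\mathcal N(\mu_i,I_d)$ and distinct means. The network outputs the Bayes posterior, $p_i(x)\propto\phi_d(x-\mu_i)$.
\end{assumption}

This assumption is in force throughout. The posterior is the population optimum of cross-entropy in a well-specified model.

\subsection{Normal profiles and the boundary measure}

Let $\B_{ij}$ be the facet on which $p_i=p_j>p_m$ for all other $m$.

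\begin{definition}[Ridge and valley points]\label{def:ridge}
For $x\in\B_{ij}$ put
\[
x_t=x+2t\,\frac{\mu_i-\mu_j}{|\mu_i-\mu_j|^2},\qquad \Pi_x(t)=\frac{\Lambda_p(x_t)}{\Lambda_p(x)},
\]
so that $\log(p_i/p_j)=2t$ at $x_t$. We call $x$ a \emph{ridge point} if $0$ is a strict local maximum of $\Pi_x$, and a \emph{valley point} if it is a strict local minimum.
\end{definition}

\begin{definition}[Boundary measure]
With $\mathcal H^{d-1}$ denoting surface measure, let
\[
M(dx)=\frac1C\sum_{i\ne j}\mathbf 1_{\B_{ij}}(x)\,\phi_d(x-\mu_i)\,\mathcal H^{d-1}(dx),\qquad Q=\frac{M}{M(\R^d)}.
\]
The \emph{ridge fraction} is the $Q$-measure of the set of ridge points.
\end{definition}

Condition a test sample on being classified correctly and lying within distance $\delta$ of the boundary. Its law tends to $Q$ as $\delta\downarrow0$. In other words, $Q$ describes the first samples lost to a small adversarial perturbation.

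At a boundary point we label the tied classes $+$ and $-$, and the others $1,\dots,C-2$ in decreasing order of probability. The \emph{odds} are $y_m=p_m(x)/p_+(x)$, padded with zeros to form an infinite sequence $y$. For any $y\in\ell^1$ with entries in $[0,1)$, define
\begin{equation}\label{eq:psi}
w(t)=(e^t,e^{-t},y_1,y_2,\dots),\qquad p^y(t)=\frac{w(t)}{\norm{w(t)}_1},\qquad
\psi(y)=\sum_{m\ge1}\frac{y_m}{1-y_m}-1-\frac2{2+\norm y_1}.
\end{equation}
The function $\psi$ is $\ell^1$-continuous and strictly increasing in each coordinate, and $\psi(y)\le0$ forces $\norm y_1<2$.

\begin{lemma}[Local criterion in terms of odds]\label{lem:local}
For such $y$, we have $\norm{G(p^y(0))}=1/(2+\norm y_1)$ and
\[
\Pi^y(t):=\frac{\norm{G(p^y(t))}}{\norm{G(p^y(0))}}=1+\tfrac12\psi(y)t^2+O(t^4).
\]
\end{lemma}

For finitely many classes this is Theorem~3.6 of \citet{PNP}, with the coefficient rearranged. We need infinite sequences as well, so Appendix~\ref{app:prelim} includes a proof.

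\section{The ridge fraction for regular-simplex classes}\label{sec:simplex}

\begin{assumption}[Regular simplex]\label{ass:simplex}
All pairs of means are at distance $\sqrt2\,\beta$, where $\beta>0$.
\end{assumption}

We write $\F(C,\beta)$ for the ridge fraction and $P_e(C,\beta)$ for the Bayes error. Neither depends on the ambient dimension.

\subsection{The limit law and its two thresholds}

Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $\rho<1$, let $\tau_\rho$ be an independent Gamma variable with shape $1-\rho$ and scale $1$. Define
\[
y_m(s,\kappa)=\Bigl(\frac{s}{s+\xi_m}\Bigr)^{\kappa},\qquad s,\kappa>0.
\]
For $\kappa>1$ this sequence is almost surely summable, and $s\mapsto\psi(y(s,\kappa))$ increases strictly and continuously from $-2$ to $\infty$. Let $T_\kappa$ be its zero, and set
\begin{equation}\label{eq:F}
F(\rho)=\Pp(\tau_\rho<T_{1+\rho})=\frac1{\Gamma(1-\rho)}\,\E\int_0^{T_{1+\rho}}s^{-\rho}e^{-s}\,ds,\qquad0<\rho<1.
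\end{equation}
Extend $F$ by $0$ for $\rho\le0$ and by $1$ for $\rho\ge1$.

\begin{proposition}[The ridge function]\label{prop:F}
Almost surely, $T_\kappa$ increases strictly and continuously from $0$ to $\infty$ on $1<\kappa<\infty$. The function $F$ is continuous on $\R$ and strictly increasing on $[0,1]$.
\end{proposition}

\begin{theorem}[Many-class ridge law]\label{thm:main}
Under Assumption~\ref{ass:simplex}, $Q$-almost every point is a ridge point or a valley point, and $\F(C,\beta)$ is nondecreasing in $\beta$. As $C\to\infty$,
\begin{align}
\sup_{\beta>0}\Bigl|\F(C,\beta)-F\Bigl(\frac{\beta}{\sqrt{2\log C}}-1\Bigr)\Bigr|&\to0,\label{eq:main1}\\
\sup_{\beta>0}\Bigl|\F(C,\beta)-F\Bigl(\sqrt{\frac{\log(1/P_e(C,\beta))}{\log C}}\Bigr)\Bigr|&\to0.\label{eq:main2}
\end{align}
In particular, along any sequence $\beta=\beta(C)$, the ridge fraction tends to $0$ if and only if $P_e=C^{-o(1)}$, and it tends to $1$ if and only if $P_e\le C^{-1+o(1)}$.
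\end{theorem}

The thresholds $\log C=\beta^2/2$ and $\log C=\beta^2/8$ are the capacity and the critical rate of orthogonal or simplex signalling \citep[Chapter~8]{Gallager}. The boundary becomes almost entirely a ridge only at twice the separation needed for reliable classification.

The proof shows that for $\beta\sim(1+\rho)\sqrt{2\log C}$ with $0<\rho<1$, the odds converge in law to $y(\tau_\rho,1+\rho)$. This limit degenerates at the two ends for different reasons. As $\rho\downarrow0$ the odds cease to be summable, and the tied classes hold a vanishing share of the posterior. As $\rho\uparrow1$ the Gamma variable collapses to zero, and they hold all of it.

\begin{remark}[Including misclassified samples]
Weighting the boundary by the full mixture density multiplies $Q$ by a factor proportional to $2+\norm y_1$. Since $\norm y_1<2$ at ridge points, this at most doubles the ridge fraction. The valley phase therefore persists under that weighting.
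\end{remark}

\subsection{Fixed accuracy and the scale of the logits}

Every fixed accuracy falls in the valley phase. In that regime the ridge fraction has exact asymptotics.

\begin{theorem}[Ridges and valleys at fixed accuracy]\label{thm:fixed}
Under Assumption~\ref{ass:simplex}, let $C\to\infty$ with $P_e\to\bar\Phi(z)$ for some $z\in\R$. Then
\[
\F(C,\beta)\sim\frac{\sqrt{17}-1}{2}\cdot\frac{h(z)}{\sqrt{2\log C}}.
\]
For $x\sim Q$, the expansion $\Lambda_p(x)$ converges in law to $h(z)/\tau_0$, where $\tau_0$ is standard exponential. In contrast, $\sup_t\Lambda_p(x_t)\ge\beta/4\to\infty$ at every point of every facet.
\end{theorem}

The valleys are therefore deep. The expansion at a typical boundary point is a vanishing fraction of the largest expansion on its own normal line. The decay in $C$ is slow, however, and at high accuracy it takes a very large $C$ for the displayed expression to become small.

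Multiplying the logits by $\gamma>0$ changes neither the decisions nor $Q$. The resulting classifier is overconfident when $\gamma>1$, as trained networks often are \citep{Guo}.

\begin{corollary}[Calibration is the threshold for ridges]\label{cor:temp}
In the setting of Theorem~\ref{thm:fixed}, replace the output by the probability vector proportional to $(p_i^\gamma)_i$, with $\gamma$ fixed. If $\gamma\le1$, the ridge fraction tends to $0$. If $\gamma>1$, it tends to $1-\E e^{-T_\gamma}$, which increases strictly from $0$ to $1$ with $\gamma$.
\end{corollary}

Proposition~\ref{prop:F} is proved in Appendix~\ref{app:prelim}, and the other results of this section in Appendix~\ref{app:simplex}.

\section{Removing the symmetry: random class means}\label{sec:random}

A simplex requires $d\ge C-1$, and its symmetry makes $\Lambda_p$ a function of the posterior alone. We now give up both features.

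\begin{assumption}[Random spherical means]\label{ass:random}
The means are $\mu_i=\beta U_i$, with $U_i$ independent and uniform on the unit sphere of $\R^d$. The parameters $d$ and $\beta$ depend on $C$, and the rate $R=(\log C)/d$ stays bounded as $C\to\infty$.
\end{assumption}

This allows $C$ to be much smaller than $d$, polynomial in $d$, or exponential in $d$. With the signal-to-noise ratio $A=\beta^2/d$, define
\begin{equation}\label{eq:rho}
\rho_C=\frac{Ae^{-2R}}2\left(1+\sqrt{1+\frac4{A(1-e^{-2R})}}\right)-1.
\end{equation}
This is Gallager's parameter for the Gaussian channel \citep[Chapter~7]{Gallager}. It equals $0$ at capacity, where $e^{2R}=1+A$. It equals $1$ at the critical rate, where $e^{2R}=\frac12+\frac A4+\frac12\sqrt{1+A^2/4}$. If $d\to\infty$ with $C$ and $\beta$ fixed, it tends to the argument of $F$ in \eqref{eq:main1}.

Without symmetry, an extremum need not lie exactly on the boundary, so we allow a tolerance.

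\begin{definition}[Ridge and valley points with tolerance]
A boundary point $x$ is an \emph{$\varepsilon$-ridge point} if $\Pi_x(\varepsilon)$ and $\Pi_x(-\varepsilon)$ are both less than $1$. It is an \emph{$\varepsilon$-valley point} if both exceed $1$. The $Q$-measures of these two sets are denoted by $\F_\varepsilon$ and $\mathcal V_\varepsilon$.
\end{definition}

At such a point the profile has a local maximum, respectively minimum, in $(-\varepsilon,\varepsilon)$. The fractions $\F_\varepsilon$ and $\mathcal V_\varepsilon$ are random, because they depend on the means.

\begin{theorem}[The same law for random means]\label{thm:random}
Under Assumption~\ref{ass:random}, suppose that $\rho_C\to\rho\in(-\frac12,1)$. Then
\[
\lim_{\varepsilon\downarrow0}\limsup_{C\to\infty}\,\E\Bigl[\,|\F_\varepsilon-F(\rho)|+|\mathcal V_\varepsilon-(1-F(\rho))|\,\Bigr]=0.
\]
\end{theorem}

The expectation is outside the absolute values, so the conclusion holds for a typical individual draw of the means. The dimension, the number of classes and the noise level enter only through $\rho$. The theorem covers all rates between the critical rate and capacity, as well as a band above capacity in which almost all of the boundary is a valley. Appendix~\ref{app:random} gives the proof.

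\section{Conclusions}\label{sec:concl}

With many classes, the FTMLE minima found by \citet{PNP} can occupy almost the whole boundary. By Theorem~\ref{thm:main}, their share is determined by comparing the Bayes error with $1/C$ on a logarithmic scale. Theorem~\ref{thm:fixed} and Corollary~\ref{cor:temp} show that at fixed accuracy a calibrated classifier loses its boundary ridges, while an overconfident one with the same decisions keeps a positive fraction. Theorem~\ref{thm:random} shows that the law does not depend on simplex symmetry.

These results concern the population optimum and its rescalings, and we make no claim about networks trained on finite samples. For random means, we have not treated $\rho\ge1$ or $\rho\le-\frac12$. We expect ridges to prevail in the first range. In the second, the limiting odds are not square-summable and our description of the profile does not apply.

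\appendix

\section{Spectral and probabilistic preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $Z=\norm{w(t)}_1$. The operator $ZG(p^y(t))=\diag(w)-ww^\top/Z$ on $\ell^2$ is compact, positive semidefinite and at most $\diag(w)$. At $t=0$, the vector $e_+-e_-$ has eigenvalue $1$, which proves the first claim.

The profile is even, so take $t>0$ with $e^{-t}>\max_m y_m$. We use the secular equation of a rank-one perturbation \citep{Golub}. The sum $\sum_m w_m/(w_m-\zeta)$ over all coordinates runs from $-\infty$ to $\infty$ as $\zeta$ crosses $(e^{-t},e^t)$. Let $\zeta$ be a zero, and put $f_m=w_m/(w_m-\zeta)$. Then $w\cdot f=Z$, so $f$ is an eigenvector with eigenvalue $\zeta$. By comparison with $\diag(w)$, at most one eigenvalue exceeds $e^{-t}$. Hence $\zeta$ is the largest.

With $S(\zeta)=\sum_{m\ge1}y_m/(\zeta-y_m)$, which is analytic near $1$, the equation for $\zeta$ reads
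\[
2-2\zeta\cosh t=S(\zeta)\bigl[(\zeta-1)^2-2\zeta(\cosh t-1)\bigr].
\]
Since $\zeta-1=O(t)$, the right side is $O(t^2)$, and therefore $\zeta-1=O(t^2)$. Substituting once more gives $\zeta=1+(S(1)-1)t^2/2+O(t^4)$. Divide by $Z(t)/Z(0)=1+t^2/(2+\norm y_1)+O(t^4)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
Almost surely $\xi_m\sim m$. Thus $\psi(y(s,\kappa))$ is jointly continuous for $s>0$ and $\kappa>1$. For fixed $s$, it decreases strictly from $\infty$ to $-2$ in $\kappa$. This gives the claims about $T_\kappa$.

Realize all $\tau_\rho$ as quantiles of one uniform variable. Then $\tau_\rho$ is continuous and nonincreasing in $\rho$, with $\tau_0>0$ and $\tau_\rho\to0$ as $\rho\uparrow1$. Since $\Pp(\tau_\rho=T_{1+\rho})=0$, bounded convergence gives continuity on $(0,1)$, as well as $F(0+)=0$ and $F(1-)=1$. For $0<\rho<\rho'<1$, positivity of the Gamma density gives $F(\rho)<\Pp(\tau_\rho<T_{1+\rho'})\le F(\rho')$.
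\end{proof}

The next lemma serves both models. In each, $\tau$ will be $C$ times the probability that an unrelated class outscores the tied pair.

\begin{lemma}[Limit of the odds]\label{lem:odds}
Let $\rho\in(-1,1)$ and $\kappa=1+\rho$. Suppose that, as $C\to\infty$:
\begin{enumerate}
\item[(a)] $\tau$ has density proportional to $k_C(s)(1-s/C)^{C-2}$ on $(0,C)$, where $k_C$ is positive and smooth and $k_C(1)=1$. The function $\eta_C(s)=sk_C'(s)/k_C(s)$ tends to $-\rho$ locally uniformly on $(0,\infty)$. Moreover, $\eta_C\le1$ everywhere and $\inf_{s\le1}\eta_C(s)\ge-\rho-o(1)$.
\item[(b)] $\kappa_C$ is a possibly random, positive, nondecreasing function on $(0,C)$, and $\kappa_C(v)\to\kappa$ in probability for each $v>0$.
\item[(c)] Given $(\tau,\kappa_C)$, the points $v_1<\dots<v_{C-2}$ are the order statistics of independent uniform variables on $(\tau,C)$, and $y_m=\exp\bigl(-\int_\tau^{v_m}\kappa_C(v)\,dv/v\bigr)$.
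\end{enumerate}
Then the normalizing constant in (a) tends to $\Gamma(1-\rho)$. For each fixed $n$ and each $q\ge1$ with $q\kappa>1$,
\[
(\tau,v_1,\dots,v_n,y)\Rightarrow\bigl(\tau_\rho,\tau_\rho+\xi_1,\dots,\tau_\rho+\xi_n,y(\tau_\rho,\kappa)\bigr)\quad\text{in }\R^{n+1}\times\ell^q.
\]
\end{lemma}

\begin{proof}
Fix $\rho'\in(\rho,1)$. Integrating $\eta_C(s)/s$ gives $k_C(s)\to s^{-\rho}$. For large $C$ it also gives $k_C(s)\le s^{-\rho'}$ for $s\le1$ and $k_C(s)\le s$ for $s\ge1$. Since $(1-s/C)^{C-2}\le e^{-s/3}$, dominated convergence yields the limit of the normalizing constant and $\tau\Rightarrow\tau_\rho$.

Given $\tau=s$, the first $n$ differences $v_m-s$ converge in law to $\xi_1,\dots,\xi_n$. By monotonicity, $\kappa_C\to\kappa$ uniformly on compact sets, in probability. Thus $y_m-(\tau/v_m)^\kappa\to0$ in probability for each $m$, and the finite-dimensional laws converge.

It remains to control the tail of $y$. Fix $\kappa'\in(1/q,\kappa)$. The event $\{\tau\le L_0,\ \kappa_C(\tau)\ge\kappa'\}$ has limiting probability close to $1$ when $L_0$ is large. On this event, monotonicity gives $y_m\le(L_0/v_m)^{\kappa'}$. Hence, for $C\ge2L_0$,
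\[
\E\Bigl[\sum_m y_m^q\mathbf 1\{v_m>L\}\Bigm|\tau,\kappa_C\Bigr]\le2\int_L^\infty(L_0/v)^{q\kappa'}dv,
\]
which tends to $0$ as $L\to\infty$. For fixed $L$, we have $\limsup_C\Pp(v_n\le L)\to0$ as $n\to\infty$. Therefore $\lim_n\limsup_C\Pp(\sum_{m>n}y_m^q>\delta)=0$ for every $\delta>0$.
\end{proof}

\section{Proofs for regular-simplex classes}\label{app:simplex}

The posterior depends only on the projection of $x$ onto the affine hull of the means. Under $Q$, the remaining coordinates are independent Gaussians. We may therefore take $d=C$ and $\mu_i=\beta e_i$. Then $Dp=\beta G(p)$, as in \citet{PNP}, and $\Pi_x=\Pi^y$.

Let $u$ be the common value of the two tied coordinates. By the definition of $Q$, its density is proportional to
\begin{equation}\label{eq:u}
\phi(u-\beta)\,\phi(u)\,\Phi(u)^{C-2}.
\end{equation}
Given $u$, the other coordinates are independent standard normals conditioned to lie below $u$. Their gaps $\delta>0$ below $u$ have density
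\begin{equation}\label{eq:gap}
\frac{\phi(u)}{\Phi(u)}\,e^{u\delta-\delta^2/2},
\end{equation}
and the odds are the numbers $e^{-\beta\delta}$.

Put $b=\sqrt{2\log C}$ and define $u_s$ by $C\bar\Phi(u_s)=s$, so that $du_s/ds=-1/(sh(u_s))$. Let $\tau$ and $v_m$ be the values of $C\bar\Phi$ at $u$ and at the other coordinates. These variables have the form described in Lemma~\ref{lem:odds}, with
\[
k_C(s)=\frac{\phi(u_s-\beta)}{\phi(u_1-\beta)},\qquad\eta_C(s)=\frac{u_s-\beta}{h(u_s)},\qquad\kappa_C(v)=\frac\beta{h(u_v)}.
\]
We have $u_s\sim h(u_s)\sim b$ locally uniformly in $s$. The inequality $h(u)>u$ gives $\eta_C\le1$. For $s\le1$ we have $u_s\ge u_1\to\infty$, so $\eta_C(s)\ge1-o(1)-\kappa_C(1)$ uniformly. Thus \emph{Lemma~\ref{lem:odds} applies whenever $\beta/b\to1+\rho\in(0,2)$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each gap has a conditional density and $\psi$ is strictly monotone in it, so $Q(\psi=0)=0$. Lemma~\ref{lem:local} gives the dichotomy, together with $\F=Q(\psi(y)<0)$.

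The density \eqref{eq:u} is an exponential tilt with parameter $\beta$, so $u$ increases stochastically with $\beta$. Likewise, by \eqref{eq:gap}, the gaps increase stochastically with $u$. Under the quantile coupling, all the odds are therefore nonincreasing in $\beta$. Hence $\F$ is nondecreasing.

Take $\beta=(1+\rho)b$ with $0<\rho<1$. Lemma~\ref{lem:odds} with $q=1$ gives $\psi(y)\Rightarrow\psi(y(\tau_\rho,1+\rho))$. The limit is almost surely nonzero, and it is negative exactly when $\tau_\rho<T_{1+\rho}$. Thus
\[
\F(C,(1+\rho)b)\to F(\rho),\qquad0<\rho<1.
\]
The left side is a monotone $[0,1]$-valued function of $\rho\in(-1,\infty)$, and $F$ is continuous with $F(0)=0$ and $F(1)=1$. Comparing values on a finite grid in $(0,1)$ shows that the convergence is uniform on $(-1,\infty)$. This is \eqref{eq:main1}.

For \eqref{eq:main2}, note that $P_e=\Pp(\max_{1\le m<C}Z_m>\beta+Z_0)$, with independent standard normal $Z_m$. This is decreasing in $\beta$. For $\beta=(1+\rho)b$ and $0<\rho<1$,
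\[
\Phi(u_1-\beta)\bigl[1-(1-1/C)^{C-1}\bigr]\le P_e\le\Phi(b-\beta)+C\int_b^\infty\phi(u-\beta)e^{-u^2/2}\,du.
\]
The integrand is proportional to $e^{-(u-\beta/2)^2}$ and $b>\beta/2$. Hence the last term is at most $\phi(b-\beta)\int_0^\infty e^{-s^2}ds$. We recover the classical exponent $P_e=C^{-\rho^2+o(1)}$. So $F\bigl(\sqrt{\log(1/P_e)/\log C}\bigr)$ is also a monotone $[0,1]$-valued function of $\rho$ that converges to $F$ on $(0,1)$. It converges uniformly by the same grid argument, which proves \eqref{eq:main2}. The final assertions follow from Proposition~\ref{prop:F}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Since $\max_{1\le m<C} Z_m-u_1\to0$ in probability, the hypothesis means that $\beta-u_1\to z$. Lemma~\ref{lem:odds} applies with $\rho=0$, and $k_C\le\phi(0)/\phi(u_1-\beta)$ is uniformly bounded. Integrating against \eqref{eq:gap} gives
\[
m_q(s):=\E\bigl[\norm y_q^q\bigm|\tau=s\bigr]=\frac{C-2}{C-s}\cdot\frac{s\,h(u_s)}{h(q\beta-u_s)}.
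\]
For $b^{-2}\le s\le b$, the formula for $du_s/ds$ gives $u_s-u_1=O((\log b)/b)$. Uniformly in this range,
\begin{equation}\label{eq:moments}
k_C(s)\to1,\qquad m_1(s)\sim\frac{sb}{h(z)},\qquad\Var\bigl(\norm y_1\bigm|\tau=s\bigr)\le m_2(s)\sim s.
\end{equation}

Let $\pi_C(s)=Q(\psi<0\mid\tau=s/b)$. The normalizing constant tends to $1$, so
\begin{equation}\label{eq:int}
b\,\F=(1+o(1))\int_0^{bC}k_C(s/b)\Bigl(1-\frac s{bC}\Bigr)^{C-2}\pi_C(s)\,ds.
\end{equation}
Fix $s>0$ and condition on $\tau=s/b$. By \eqref{eq:moments}, $\norm y_1\to L:=s/h(z)$ and $\norm y_2\to0$ in probability. Therefore
\[
\psi(y)\to L-1-\frac2{2+L}=\frac{L^2+L-4}{2+L}.
\]
With $s_*=h(z)(\sqrt{17}-1)/2$, it follows that $\pi_C(s)\to1$ for $s<s_*$ and $\pi_C(s)\to0$ for $s>s_*$.

To pass to the limit in \eqref{eq:int}, recall that $\psi<0$ forces $\norm y_1<2$. The unordered odds are conditionally independent, and $1-e^{-a}\ge a/2$ for $a\in[0,1]$. So for large $C$ and $1\le s\le b^2$,
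\[
\pi_C(s)\le e^2\,\E\bigl[e^{-\norm y_1}\bigm|\tau=s/b\bigr]\le e^{2-m_1(s/b)/2}\le e^{2-s/(4h(z))}.
\]
The range $s>b^2$ contributes $O(be^{-b/3})$. Dominated convergence gives $b\,\F\to s_*$.

By Lemma~\ref{lem:local}, $\Lambda_p(x)=\beta/(2+\norm y_1)$. Given $\tau=s$, this tends to $h(z)/s$ in probability by \eqref{eq:moments}, and the density of $\tau$ converges to $e^{-s}$. Finally, $p_+(x_t)$ increases from below $1/2$ to $1$ as $t$ runs over $[0,\infty)$. Where it equals $1/2$, the matrix $G$ has a diagonal entry $1/4$, so $\Lambda_p\ge\beta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:temp}]
The rescaled classifier has odds $y^\gamma=(y_m^\gamma)_m$ and profile $\Pi^{y^\gamma}(\gamma t)$. Its ridge fraction is therefore $Q(\psi(y^\gamma)<0)$. For $\gamma\le1$, this is at most $\F$, which tends to $0$. For $\gamma>1$, Lemma~\ref{lem:odds} with $\rho=0$ and $q=\gamma$ gives $y^\gamma\Rightarrow y(\tau_0,\gamma)$ in $\ell^1$. The ridge fraction tends to $\Pp(\tau_0<T_\gamma)=1-\E e^{-T_\gamma}$, and Proposition~\ref{prop:F} gives the dependence on $\gamma$.
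\end{proof}

\section{Proof for random class means}\label{app:random}

We prove Theorem~\ref{thm:random} in five steps. Put $\kappa=1+\rho$. Let $\bar Q$ be the joint law of the means and a boundary point given by
\[
\bar\E\,\Theta=\frac{\E\int\Theta\,dM}{\E M(\R^d)}.
\]
Steps 1--3 find the profile under $\bar Q$. Steps 4 and 5 transfer the result to a typical draw of the means. Note that $d\to\infty$, because $R$ is bounded.

\medskip\noindent\textbf{Step 1: Spherical caps.}
For a unit vector $\omega$, the cosine $\omega\cdot U_i$ has density $g(c)=g(0)(1-c^2)^{(d-3)/2}$, with $g(0)\sim\sqrt{d/(2\pi)}$. Put
\[
\bar g(c)=\int_c^1g,\qquad h_d=g/\bar g,\qquad h^0(c)=\frac{(d-1)c}{1-c^2}.
\]
The function $h_d$ is nondecreasing, since $g$ is log-concave. For $c>0$, integration by parts gives
\[
\bar g(c)=\frac{g(c)}{h^0(c)}-\int_c^1\frac{(1-s^2)g(s)}{(d-1)s^2}\,ds,
\]
and hence
\begin{equation}\label{eq:hazard}
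1\le\frac{h_d(c)}{h^0(c)}\le1+\frac1{(d-1)c^2}.
\end{equation}
Define $c_v$ by $C\bar g(c_v)=v$, so that $dc_v/dv=-1/(vh_d(c_v))$. For fixed $v$ we have $\sqrt d\,c_v\to\infty$, because $\sqrt d\,\omega\cdot U_i$ is asymptotically standard normal. Then \eqref{eq:hazard} gives
\[
\log C=-\tfrac{d-1}2\log(1-c_v^2)+\log(\sqrt d\,c_v)+O(1).
\]
The first term on the right dominates, so $-\log(1-c_v^2)\sim2R$. Since $R$ is bounded,
\begin{equation}\label{eq:cv}
c_v^2\sim1-e^{-2R},\qquad1-c_v^2\sim e^{-2R}.
\end{equation}
By monotonicity, these relations hold locally uniformly in $v$.

\medskip\noindent\textbf{Step 2: The odds under $\bar Q$.}
Write $x=r\omega$ with $r=|x|$. For independent uniform unit vectors $U_\pm$ and any measurable $\Theta(x,U_+,U_-)\ge0$,
\begin{equation}\label{eq:KR}
\E\int_{(U_+-U_-)^\perp}\Theta\,d\mathcal H^{d-1}
=\int_{\R^d}\frac{dx}{r}\int_{-1}^1g(c)^2\,\E\bigl[\Theta\,|U_+-U_-|\bigm|\omega\cdot U_\pm=c\bigr]\,dc.
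\end{equation}
This is a Kac--Rice formula. For continuous $\Theta$ with compact support away from $x=0$, it follows by integrating $\Theta$ against $(2\delta)^{-1}|U_+-U_-|\mathbf 1\{|x\cdot(U_+-U_-)|<\delta\}\,dx$, applying Fubini's theorem and letting $\delta\downarrow0$. Such functions determine both measures.

Decompose $U_m=c_{v_m}\omega+(1-c_{v_m}^2)^{1/2}W_m$, where $W_m$ is a unit vector in $\omega^\perp$ and $v_\pm=\tau$. Since $|U_+-U_-|=(1-c_\tau^2)^{1/2}|W_+-W_-|$, formula \eqref{eq:KR} describes $\bar Q$ as follows.
\begin{itemize}
\item The pair $(r,c)$, with $c=c_\tau$, has density proportional to
\[
r^{d-2}e^{-r^2/2+\beta rc}\,g(c)^2\sqrt{1-c^2}\,(1-\bar g(c))^{C-2}.
\]
\item Given $(r,c)$, the $v_m$ with $m\ge1$ are the order statistics of independent uniform variables on $(\tau,C)$.
\item Given these variables and $\omega$, the $W_m$ with $m\ge1$ are independent and uniform. The pair $(W_+,W_-)$ is independent of them. Its density with respect to the uniform law is proportional to $|W_+-W_-|$, and so is bounded uniformly in $d$.
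\end{itemize}
Let $J(c)=\int_0^\infty r^{d-2}e^{-r^2/2+\beta rc}\,dr$, so that $J'/J=\beta\,\bar\E[r\mid c]$. The odds are $y_m=e^{\beta r(c_{v_m}-c_\tau)}$. We are again in the setting of Lemma~\ref{lem:odds}, with
\[
k_C(s)\propto J(c_s)(1-c_s^2)^{(d-2)/2},\qquad
\eta_C(s)=\frac{\frac{d-2}{d-1}h^0(c_s)-\beta\,\bar\E[r\mid c=c_s]}{h_d(c_s)},\qquad
\kappa_C(v)=\frac{\beta r}{h_d(c_v)}.
\]

We check the hypotheses. Given $c$, the density of $r$ is $e^{-V}$ with $V''\ge1$, and its mode is
\[
r_*(c)=\tfrac12\Bigl(\beta c+\sqrt{\beta^2c^2+4(d-2)}\Bigr).
\]
Integration by parts gives $\bar\E[(r-r_*)^2\mid c]\le\bar\E[(r-r_*)V'(r)\mid c]=1$. As $r_*\ge\sqrt{d-2}$ for $c\ge0$, the ratio $r/r_*(c)$ tends to $1$ in conditional mean square, uniformly in $c\ge0$. By \eqref{eq:cv} and \eqref{eq:rho},
\[
\beta r_*(c_s)/h^0(c_v)\to\kappa\qquad\text{locally uniformly in }s,v>0.
\]
With \eqref{eq:hazard}, this gives $\eta_C\to-\rho$ locally uniformly. It also gives
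\begin{equation}\label{eq:J}
J(c_s)/J(c_1)\to s^{-\kappa}\qquad\text{locally uniformly.}
\end{equation}
The bound $\eta_C\le1$ follows from \eqref{eq:hazard} when $c_s>0$, and $\eta_C<0$ otherwise. The ratio $r_*/h^0$ is decreasing on $(0,1)$, so $\eta_C(s)\ge1-\kappa-o(1)$ uniformly for $s\le1$. This proves (a). By the first paragraph of the proof of Lemma~\ref{lem:odds}, (a) makes $\tau$ tight in $(0,\infty)$, and (b) follows. Hence the lemma applies. Write $y^*=y(\tau_\rho,\kappa)$ for the limit of the odds.

\medskip\noindent\textbf{Step 3: The profile under $\bar Q$.}
We claim that for each fixed $t\ne0$,
\begin{align}
\Pi_x(t)-\Pi^y(t)&\to0\ \text{ in $\bar Q$-probability}&&\text{if }0<\rho<1,\label{eq:prof1}\\
\bar Q(\Pi_x(t)>1)&\to1&&\text{if }-\tfrac12<\rho\le0.\label{eq:prof2}
\end{align}
It suffices to prove this along subsequences on which $e^{-R}\to\alpha\in(0,1]$. Below, $o_P$ refers to $\bar Q$.

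Any fixed finite set of the vectors $W_m$ is asymptotically orthonormal. By \eqref{eq:cv}, for each fixed $m\in\{+,-,1,2,\dots\}$,
\begin{equation}\label{eq:U}
U_m=\sqrt{1-\alpha^2}\,\omega+\alpha W_m+o_P(1).
\end{equation}
The posterior at $x_t$ is proportional to the vector $\tilde w(t)$ with entries $e^t$, $e^{-t}$ and $y_me^{t\theta_m}$, where
\[
\theta_m=\frac{2\,U_m\cdot(U_+-U_-)}{|U_+-U_-|^2}.
\]
With probability tending to one, $|U_+-U_-|\ge\alpha$, and then $|\theta_m|\le2/\alpha$ for all $m$. Condition on $x$, the cosines and $W_\pm$. Since $U_+-U_-\perp\omega$, on this event each $\theta_m$ with $m\ge1$ has second moment at most $4/((d-1)\alpha^2)$. Markov's inequality gives
\begin{equation}\label{eq:w}
\norm{\tilde w(t)-w(t)}_q=o_P(1)\,\norm y_q,\qquad q=1,2.
\end{equation}
Let $U$ be the matrix with rows $U_m^\top$. Then $Dp=\beta G(p)U$, and the $m$th row of $G(p)U$ is $p_m(U_m-\sum_lp_lU_l)^\top$.

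\smallskip\emph{The case $\rho>0$.} The row formula shows that
\[
\norm{G(p)U-G(p')U}\le3\norm{p-p'}_1
\]
for probability vectors $p,p'$ and any matrix $U$ with unit rows, including the identity. By \eqref{eq:w}, we may therefore replace $p(x_t)$ by $p^y(t)$. Since $y$ converges in law in $\ell^1$, we may also truncate $y$ after $n$ entries, with an error that is small in probability as $n\to\infty$, uniformly for large $C$. On the remaining $n+2$ coordinates, \eqref{eq:U} gives $UU^\top=\alpha^2I+(1-\alpha^2)\mathbf1\mathbf1^\top+o_P(1)$. As $G\mathbf1=0$, we obtain
\[
\Lambda_p(x_t)/\beta=\alpha\norm{G(p^y(t))}+o_P(1).
\]
This also holds at $t=0$, where the right side is bounded away from zero in probability. Dividing gives \eqref{eq:prof1}.

\smallskip\emph{The case $-\frac12<\rho\le0$.} Now $y\Rightarrow y^*$ in $\ell^2$. The limit is not summable, so $\norm y_1\to\infty$ in probability. Put $Z_t=\norm{\tilde w(t)}_1$ and $\bar U_t=\sum_mp_m(x_t)U_m$. By \eqref{eq:w}, $\norm{\tilde w(t)-w(0)}_1=o_P(Z_0)$. Hence $Z_t/Z_0\to1$ and $\bar U_t-\bar U_0\to0$ in probability.

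Consider the component of $\bar U_0$ orthogonal to $\omega$. The tied classes contribute at most $2/Z_0$ to it, and the rest has conditional second moment at most $\norm y_2^2/Z_0^2$. Thus $\bar U_t=\bar c\,\omega+o_P(1)$, where $\bar c=\omega\cdot\bar U_0$.

Up to $o_P(1)$ in Frobenius norm, $Z_tDp(x_t)/\beta$ therefore has rows $w_m(t)(U_m-\bar c\,\omega)^\top$. Truncating in $\ell^2$ and using \eqref{eq:U} gives
\[
Z_t^2\Lambda_p(x_t)^2/\beta^2=N_t(y,\chi)+o_P(1),\qquad
N_t(y,\chi):=\norm{\alpha^2\diag(w(t))^2+\chi\,w(t)w(t)^\top},
\]
where $\chi=(\sqrt{1-\alpha^2}-\bar c)^2\in[0,4]$. Here $N_t\ge\alpha^2$, and $N_t$ is continuous on $\ell^2\times[0,4]$.

At $t=0$, the operator defining $N_0$ has a leading unit eigenvector $f\ge0$ with $f_+=f_->0$. For $\chi=0$, take $f=(e_++e_-)/\sqrt2$. For $\chi>0$, we have $N_0>\alpha^2$, and the eigenvalue equation gives $f_m\propto w_m(0)/(N_0-\alpha^2w_m(0)^2)$. Testing the operator at $t\ne0$ on $f$ gives
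\[
N_t\ge\alpha^2\Bigl(2f_+^2\cosh2t+\sum_{m\ge1}f_m^2y_m^2\Bigr)+\chi\Bigl(2f_+\cosh t+\sum_{m\ge1}f_my_m\Bigr)^2>N_0.
\]
So $\min_{\chi\in[0,4]}N_t/N_0$ is a continuous function of $y$ that exceeds $1$ at $y^*$. Since $\Pi_x(t)^2$ is at least this minimum minus $o_P(1)$, we obtain \eqref{eq:prof2}.

\medskip\noindent\textbf{Step 4: Concentration over the means.}
Put $\tilde M=M/\E M(\R^d)$. Fix $n\ge0$ and $L\ge2$. Let $H=H(\tau,v_1,\dots,v_n)$ be continuous, with values in $[0,1]$ and support in $[1/L,L]^{n+1}$. We claim that
\begin{equation}\label{eq:var}
\Var\int H\,d\tilde M\to0.
\end{equation}
In this step, $i,j,l$ are the original class labels, and constants may depend on $L$.

The facets are cones. Let $\sigma_{ij}$ be the uniform probability on the unit sphere of $(U_i-U_j)^\perp$. Integrating out $r$ gives $\int H\,d\tilde M=S_H/\E S_1$, where
\[
S_H=\sum_{i\ne j}\int_{\B_{ij}}H\,\frac{J(c_\tau)}{J(c_1)}\,d\sigma_{ij}
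\]
and $S_1$ is the same sum with $H$ replaced by $1$. Define the cap $\K_l=\{\omega:\omega\cdot U_l\ge c_L\}$, which has uniform measure $L/C$, and the band $\K_i'=\{\omega:c_L\le\omega\cdot U_i\le c_{1/L}\}$. For distinct $i,j,l$, put
\[
\Delta_{ij}=\sigma_{ij}(\K_i'),\qquad\Delta_{ij}^l=\sigma_{ij}(\K_i'\cap\K_l),\qquad\bar\sigma=\E\Delta_{ij}.
\]
Both variables are symmetric in $i,j$, and $0\le\Delta_{ij}^l\le\Delta_{ij}\le1$. By rotation invariance,
\begin{equation}\label{eq:cond}
\E[\Delta_{ij}\mid U_i]=\bar\sigma,\qquad\E[\Delta_{ij}^l\mid U_l]=\bar\sigma L/C.
\end{equation}

A point of $\K_i'\cap(U_i-U_j)^\perp$ belongs to $\B_{ij}$ with probability at least $(1-L/C)^{C-2}$ over the other means. With \eqref{eq:J}, this gives $\E S_1\gtrsim C^2\bar\sigma$. Also, by \eqref{eq:KR},
\[
\bar\sigma=\frac{\int_{c_L}^{c_{1/L}}g(c)^2\sqrt{1-c^2}\,dc}{\int_{-1}^1g(c)^2\sqrt{1-c^2}\,dc}
\ge\frac1{g(0)\,C^2}\int_{1/L}^Ls\,h_d(c_s)\sqrt{1-c_s^2}\,ds.
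\]
Hence $C^2\bar\sigma\gtrsim\sqrt d\,c_L\to\infty$, by \eqref{eq:hazard}.

Let $S_H^{(l)}$ be the sum $S_H$ computed after deleting class $l$, with the map $v\mapsto c_v$ unchanged. It does not depend on $U_l$, so the Efron--Stein inequality \citep[Theorem~3.1]{BLM} gives $\Var S_H\le\sum_l\E(S_H-S_H^{(l)})^2$. For $i,j\ne l$, the integrand vanishes outside $\K_i'$ both before and after the deletion. By the support condition on $H$, the deletion does not change it outside $\K_l$. Using \eqref{eq:J} again,
\[
|S_H-S_H^{(l)}|\lesssim\sum_{j\ne l}\Delta_{lj}+\sum_{i\ne j,\ i,j\ne l}\Delta_{ij}^l.
\]
By \eqref{eq:cond}, the first sum has second moment at most $C^2\bar\sigma^2+C\bar\sigma$. The square of the second sum has three kinds of terms.
\begin{itemize}
\item There are $O(C^4)$ terms with disjoint pairs. Their factors are independent given $U_l$, so each has mean $(\bar\sigma L/C)^2$.
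\item There are $O(C^3)$ terms whose pairs share one index. Each has mean at most $\E[\Delta_{ij}^l\Delta_{ij'}]=\bar\sigma^2L/C$.
\item There are $O(C^2)$ terms with the same pair. Each has mean at most $\bar\sigma L/C$.
\end{itemize}
Summing over $l$ gives $\Var S_H\lesssim C^3\bar\sigma^2+C^2\bar\sigma$. Therefore
\[
\frac{\Var S_H}{(\E S_1)^2}\lesssim\frac1C+\frac1{C^2\bar\sigma}\to0,
\]
which is \eqref{eq:var}.

\medskip\noindent\textbf{Step 5: Conclusion.}
For $H$ as in Step 4,
\[
\E|\tilde M(\R^d)-1|\le\E\Bigl|\int H\,d\tilde M-\bar\E H\Bigr|+2(1-\bar\E H).
\]
Take $n=0$ and use \eqref{eq:var} and the tightness of $\tau$. This shows that $\tilde M(\R^d)\to1$ in $L^1$. On any set, $Q$ and $\tilde M$ differ by at most $|\tilde M(\R^d)-1|$. It therefore suffices to prove the theorem with $\tilde M$ in place of $Q$. For $\rho\le0$, the theorem is now immediate from \eqref{eq:prof2}.

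Let $\rho>0$ and $\delta>0$. The indicator $\mathbf1\{\psi(y^*)<0\}$ is a measurable function of $(\tau_\rho,\tau_\rho+\xi_1,\dots)$. So it lies within $\delta$ in $L^1$ of some $H$ as in Step 4, for suitable $n$ and $L$. Since $\psi(y^*)\ne0$ almost surely, Lemma~\ref{lem:odds} gives $\limsup_C\bar\E|\mathbf1\{\psi(y)<0\}-H|\le\delta$. Combining this with \eqref{eq:var} and letting $\delta\downarrow0$, we obtain
\[
\tilde M(\psi(y)<0)\to F(\rho),\qquad\tilde M(\psi(y)>0)\to1-F(\rho)\qquad\text{in }L^1.
\]
Finally, let $\mathcal E_\varepsilon$ be the event that $\Pi_x(\varepsilon)-1$, $\Pi_x(-\varepsilon)-1$ and $\psi(y)$ are nonzero and have the same sign. By \eqref{eq:prof1}, the $\ell^1$-continuity of $y\mapsto\Pi^y(\varepsilon)$ and the portmanteau theorem,
\[
\liminf_{C\to\infty}\bar Q(\mathcal E_\varepsilon)\ge\Pp\bigl((\Pi^{y^*}(\varepsilon)-1)\,\psi(y^*)>0\bigr).
\]
By Lemma~\ref{lem:local}, the right side tends to $1$ as $\varepsilon\downarrow0$. On $\mathcal E_\varepsilon$, the $\varepsilon$-ridge points are those with $\psi<0$ and the $\varepsilon$-valley points are those with $\psi>0$. Since $\E\tilde M(\mathcal E_\varepsilon^c)=\bar Q(\mathcal E_\varepsilon^c)$, Theorem~\ref{thm:random} follows.\qed

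\end{document}
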